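# UNLABELED SENSING WITH EXPONENTIALLY-SPACED VECTORS: SHORT PROOFS OF UNIQUENESS AND ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A point in the plane is measured along $N$ known unit vectors, and the order of the measurements is lost. Elhami, Scholefield, Béjar Haro and Vetterli proposed exponentially-spaced vectors for this problem. They gave two guarantees: uniqueness among points of equal norm, and an explicit error bound under bounded noise. We give short, self-contained proofs of both for every $N\ge4$, with the original constant. Uniqueness follows by counting to three. The error bound, which needs no assumption on the norms, follows by comparing sorted samples. Neither proof enumerates permutations or examines their cycles.

***Index Terms*—** Unlabeled sensing, Sidon sets, Order statistics, Bounded noise

## 1. INTRODUCTION

Imagine that several directional sensors each report one projection of the same planar vector, but the reports arrive without the names of the sensors. We would like to know whether the reports determine the vector, and how far bounded noise can move the answer. This is the two-dimensional case of *unlabeled sensing*.

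Unnikrishnan et al. [3] showed that $2K$ random noiseless measurements almost surely determine every signal in $\mathbb R^K$, and Dokmanić [4] simplified their proof for permutations. These results concern generic matrices, so they do not certify a given one. Han et al. [5] obtained stable recovery for other explicit frames, built from cube roots of primes.

The closest work is that of Elhami et al. [1]. Besides a reconstruction algorithm, which we do not revisit, they introduce a planar sampling matrix with exponentially-spaced rows. Its two guarantees are Lemmas 1 and 2 of [1], whose proofs are deferred to the report [2]. We were unable to consult the text of that report, so we cannot compare the proofs line by line or exclude some overlap.

In this paper, we prove both guarantees for $N\geq 4$ using only elementary trigonometry. The design, and the idea that it works by destroying rotational and reflective symmetries, are due to [1]. Our first proof turns this idea into a count, using the classical fact that the powers of two form a Sidon set, that is, a set with distinct pairwise sums. Our second proof removes the permutation at the outset by sorting and summing the samples. Both devices are standard; see, for example, [6] and [7]. Its main observation is that the two smallest samples are far apart when one comes from the isolated last vector, and close together when one comes from the first.

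## 2. PROBLEM STATEMENT

The sampling matrix $\boldsymbol\Phi\in\mathbb R^{N\times2}$ has rows $\boldsymbol u_k=(\cos\varphi_k,\sin\varphi_k)$, where

$$\varphi_k=\frac{2^{k-1}-1}{2^N-1}\,2\pi,\qquad k=1,\dots,N. \tag{1}$$

Given samples $\boldsymbol y\in\mathbb R^N$ and a noise level $\epsilon_{\max}\ge0$, we call $\boldsymbol x\in\mathbb R^2$ a *solution* if

$$\|\boldsymbol y-\boldsymbol{P\Phi x}\|_\infty\le\epsilon_{\max} \tag{2}$$

for some permutation matrix $\boldsymbol P$, called its *labeling*. The *bi-sector* of $\boldsymbol u_k$ and $\boldsymbol u_l$, for $k\neq l$, is the line $\langle\boldsymbol u_k-\boldsymbol u_l,\boldsymbol x\rangle=0$.

We assume $N\ge4$. In [1] this condition appears in Lemma 1 and is not repeated in Lemma 2. Section 4 shows that Lemma 2 needs it as well.

## 3. RECONSTRUCTION ROBUSTNESS

### 3.1. Uniqueness

**Lemma 1.** *Let $N\ge4$, and let $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}'$ for a permutation matrix $\boldsymbol P\ne\boldsymbol I$. If $\|\boldsymbol x\|=\|\boldsymbol x'\|$, then $\boldsymbol x=\boldsymbol x'$, and this point lies on the bi-sector of two sampling vectors.*

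*Proof.* The sums $\varphi_k+\varphi_l$ lie in $[0,2\pi)$. By uniqueness of binary expansions, each of them determines the unordered pair $\{k,l\}$, also when $k=l$.

Let $\sigma$ be the permutation given by $\boldsymbol P$. If $\boldsymbol x\neq\boldsymbol x'$, their polar angles satisfy $\theta\not\equiv\theta'$ modulo $2\pi$, and $\cos(\theta-\varphi_k)=\cos(\theta'-\varphi_{\sigma(k)})$. So every $k$ satisfies

$$\varphi_k+\varphi_{\sigma(k)}\equiv\theta+\theta'\qquad\text{or}\qquad\varphi_k-\varphi_{\sigma(k)}\equiv\theta-\theta'.$$

The first relation determines $\{k,\sigma(k)\}$, so it holds for at most two indices. The second holds for at most one: two indices $k\ne l$ would give $\varphi_k+\varphi_{\sigma(l)}\equiv\varphi_l+\varphi_{\sigma(k)}$, hence $k=\sigma(k)$ and $\theta\equiv\theta'$. Thus $N\le3$, a contradiction.

Therefore $\boldsymbol x=\boldsymbol x'$, and $\langle\boldsymbol u_k-\boldsymbol u_{\sigma(k)},\boldsymbol x\rangle=0$ for any $k$ moved by $\sigma$. □

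In words, a rotation can account for one sample and a reflection for two, so together they cannot account for four.

### 3.2. Noise

The next proof is independent of Lemma 1. It applies whether or not the two labelings differ.

**Lemma 2.** *Let $N\ge4$. Any two solutions $\boldsymbol x,\boldsymbol x'$ of (2) satisfy*

$$\|\boldsymbol x-\boldsymbol x'\|\le\frac{4\epsilon_{\max}}{\cos\left(\frac{2^{N-1}-1}{2^N-1}\pi\right)}. \tag{3}$$

*Proof.* Put $\lambda=180^\circ/(2^N-1)\le12^\circ$. Then

$$\varphi_2=2\lambda,\qquad\varphi_{N-2}=45^\circ-\tfrac74\lambda,\qquad\varphi_{N-1}=90^\circ-\tfrac32\lambda,\qquad\varphi_N=180^\circ-\lambda,$$

and the denominator in (3) is $\eta=\sin(\lambda/2)$.

Let $\boldsymbol a=\boldsymbol{\Phi x}$, $\boldsymbol b=\boldsymbol{\Phi x}'$ and $\delta=2\epsilon_{\max}$. Write $a_{(1)}\le\dots\le a_{(N)}$ for the sorted entries of $\boldsymbol a$, and likewise for $\boldsymbol b$. By (2), the entries of $\boldsymbol a$ and $\boldsymbol b$ can be matched within $\delta$. Hence at least $r$ entries of $\boldsymbol a$ are at most $b_{(r)}+\delta$, and vice versa, so

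$$|a_{(r)}-b_{(r)}|\le\delta\qquad\text{for all }r. \tag{4}$$

Suppose that (3) fails. After scaling, $\|\boldsymbol x-\boldsymbol x'\|=1$ and

$$2\delta<\eta\le\sin6^\circ<0.105. \tag{5}$$

Write $\boldsymbol x-\boldsymbol x'=(-\sin\gamma,\cos\gamma)$, so that $v_k:=a_k-b_k=\sin(\varphi_k-\gamma)$. Then

$$v_1+v_N=2\eta\cos(\gamma+\lambda/2),\qquad v_2+v_{N-1}=\rho\sin(\beta-\gamma), \tag{6}$$

where $\beta=45^\circ+\lambda/4\le48^\circ$ and $\rho=2\cos(45^\circ-\frac74\lambda)>\sqrt2$. Exchanging $\boldsymbol x$ and $\boldsymbol x'$ if necessary, we may assume $|\gamma-\beta|\le90^\circ$.

*Step 1: the sum locates $\boldsymbol x-\boldsymbol x'$.* By (4) and (5),

$$\Big|\sum_kv_k\Big|\le N\delta<\frac{N\pi}{4(2^N-1)}\le\frac\pi{15}<0.21 .$$

Also $|v_1+v_N|\le2\eta<0.21$, so $S=v_2+\dots+v_{N-1}$ satisfies $|S|<0.42$.

If $\gamma\le0$ or $\gamma\ge66^\circ$, then $|v_2+v_{N-1}|>\sqrt2\sin18^\circ>0.43$. Any other terms of $S$ have the same sign as $v_2+v_{N-1}$, because their angles $\varphi_k$ lie in $(0,45^\circ)$. This is impossible, so $0<\gamma<66^\circ$.

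It follows that $v_{N-1}>\sin6^\circ>\delta$ and $v_N=\sin(\gamma+\lambda)>\sin\lambda>\delta$. In view of (4),

$$\text{neither }\max\boldsymbol b\text{ nor }\min\boldsymbol a\text{ is attained at index }N-1\text{ or }N. \tag{7}$$

*Step 2: the case $b_1=\max\boldsymbol b$ and $a_1=\min\boldsymbol a$.* By (4), $a_N\le b_1+\delta$ and $a_1\le b_N+\delta$. Thus $v_1+v_N\le2\delta<\eta$, and (6) gives $\gamma>60^\circ-\lambda/2\ge54^\circ$. Consequently

$$v_2+v_{N-1}<-\sqrt2\sin6^\circ<-2\delta,\qquad v_k<-\sin9^\circ<-\delta\quad(2<k<N-1),$$

so $S<-(N-2)\delta$. But $S$ omits a smallest entry of $\boldsymbol a$ and a largest entry of $\boldsymbol b$. This gives the contradiction

$$S\ge\sum_{r=2}^{N-1}a_{(r)}-\sum_{r=2}^{N-1}b_{(r)}\ge-(N-2)\delta .$$

*Step 3: the remaining case.* Replacing $(\boldsymbol x,\boldsymbol x')$ by $(-\boldsymbol x',-\boldsymbol x)$ preserves (4) and $\boldsymbol x-\boldsymbol x'$, and exchanges the two conditions of Step 2. So we may assume $b_1<\max\boldsymbol b$. We compare the gaps between the two smallest samples.

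Write $\boldsymbol x'=R(\cos\theta,\sin\theta)$ with $R>0$. By (7), $\max\boldsymbol b=b_i$ for some $1<i\le N-2$. The inequalities $b_i>b_1$ and $b_i\ge b_{N-1}$ give $0<\theta\le(\varphi_{N-2}+\varphi_{N-1})/2$. Hence $t=\theta+\lambda$ satisfies $0<t\le67.5^\circ-\frac58\lambda$, and this upper bound is $60^\circ$ when $N=4$.

Now $b_N=-R\cos t$. For $k<N$ we have $0<\varphi_k+\lambda<90^\circ$, so $b_k=R\cos(\varphi_k+\lambda-t)\ge R\min(\cos t,\sin t)$. Therefore

$$b_{(2)}-b_{(1)}\ge R\min(2\cos t,1)\ge cR, \tag{8}$$

where $c=1$ for $N=4$ and $c=\frac34$ for $N\ge5$.

The polar angles of $\boldsymbol x'$ and $\boldsymbol x-\boldsymbol x'$ lie in $(0,156^\circ)$, so that of $\boldsymbol x$ does too. In particular, it lies between $\varphi_1$ and $\varphi_N$. The sampling vector farthest from $\boldsymbol x$ is then $\boldsymbol u_1$ or $\boldsymbol u_N$, and (7) gives $\min\boldsymbol a=a_1$. Therefore

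$$a_{(2)}-a_{(1)}\le a_2-a_1\le2\sin\lambda\,\|\boldsymbol x\|\le g\|\boldsymbol x\|, \tag{9}$$

where $g=\frac5{12}$ for $N=4$ and $g=\frac14$ for $N\ge5$.

Consecutive angles $\varphi_k$ differ by at most $96^\circ$, so some sampling vector is within $48^\circ$ of $\boldsymbol x$. Since $\cos48^\circ>\frac23$, (4) gives

$$\|\boldsymbol x\|\le\tfrac32\max\boldsymbol a\le\tfrac32(R+\delta).$$

Combining this with (4), (8) and (9), we obtain

$$cR\le\tfrac32g(R+\delta)+2\delta .$$

For both pairs $(c,g)$ we have $c-\frac32g=\frac38$ and $\frac32g\le\frac58$. Thus $R\le7\delta$ and $\|\boldsymbol x\|\le12\delta$. Finally $1=\|\boldsymbol x-\boldsymbol x'\|\le19\delta$, which contradicts (5). □

Taking $\epsilon_{\max}=0$ shows that, for $N\geq4$, noiseless unordered samples determine every point of the plane. In particular, Lemma 1 remains true without the assumption $\|\boldsymbol x\|=\|\boldsymbol x'\|$.

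## 4. EXAMPLES

We first show that Lemma 2 fails for $N=2,3$. Let $\boldsymbol P$ be a cyclic shift. The pairs $(\boldsymbol x,\boldsymbol x')$ with $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}'$ form a space of dimension at least $4-N$. Those with $\boldsymbol x=\boldsymbol x'$ have all samples equal, so they form a space of dimension $3-N$. Hence distinct points with different labelings can produce the same noiseless samples.

Next we show that the constant in (3) is nearly optimal for $N=4$. Let $\boldsymbol x$ be a unit vector orthogonal to $\boldsymbol u_1+\dots+\boldsymbol u_4$, so that, up to sign,

$$\boldsymbol{\Phi x}\approx(-0.783,\,-0.462,\,0.350,\,0.895)^T .$$

Take $\boldsymbol x'=-\boldsymbol x$, and let $\boldsymbol P$ reverse the order of the samples. Both points are solutions for $\boldsymbol y=\frac12(\boldsymbol{\Phi x}+\boldsymbol{P\Phi x}')$ with $\epsilon_{\max}\approx0.0561$. Their distance is about $35.6\,\epsilon_{\max}$, while (3) allows about $38.3\,\epsilon_{\max}$.

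## 5. CONCLUSION

We gave elementary proofs of the uniqueness and robustness guarantees of [1] for $N\ge4$ exponentially-spaced vectors in the plane. The first is a count based on distinct pairwise sums, and the second is a comparison of sorted samples. The constant is within 8% of optimal for $N=4$. We have not tried to improve it for larger $N$, or to treat higher dimensions.
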